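\documentclass[a4paper]{article}
\usepackage{amsthm,geometry,amsmath,amssymb,mathtools,bm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\biasY}{\mathrm{bias}^{\mathrm{Y}}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Cp}{\mathbb{C}^{+}}
\DeclareMathOperator{\im}{Im}

\title{Asymptotic bias of the plug-in von Neumann entropy estimator\\ for a regularly varying spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
If a probability vector $\bm p$ is regularly varying with tail index $\alpha\in(0,1)$, the plug-in estimator of its entropy has a bias of order $n^{\alpha-1}$ up to a slowly varying factor, with a constant found by Hashino and Tsukuda.
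We ask what replaces this law when $\bm p$ is the spectrum of a quantum state whose eigenbasis is unknown, so that the histogram must be replaced by the empirical Young diagram.
We prove that the absolute bias is then asymptotic to $D_\alpha m_n^2/n$, where $m_n=\max\{j:np_j\ge j\}$ and $D_\alpha>0$ is an explicit integral over a deformation of the Logan--Shepp--Vershik--Kerov curve.
The exponent $\alpha-1$ thus becomes $(\alpha-1)/(\alpha+1)$.
We also prove a central limit theorem for every $\alpha$. It may be centered at the true entropy if and only if $j^3p_j\to0$.
\end{abstract}

\section{Introduction}
On a countably infinite alphabet, the accuracy of an entropy estimator depends on the tail of the distribution $\bm p$~\cite{AK}.
For the regularly varying occupancy model of Karlin~\cite{Karlin} and Gnedin et al.~\cite{GHP}, Hashino and Tsukuda~\cite{HT} recently found the leading term of the bias of the plug-in estimator.
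The same $\bm p$ can be the spectrum of a quantum state, and $H(\bm p)$ is then its von Neumann entropy.
An observer who knows the eigenbasis is back in the occupancy model.
An observer who does not know it cannot form the histogram, and the standard substitute is the empirical Young diagram of Alicki et al.~\cite{ARS} and Keyl and Werner~\cite{KW}.
In law, this diagram is the Robinson--Schensted--Knuth (RSK) shape of a sample from $\bm p$, so the two plug-in estimators can be compared on a single sample.
In dimension $d$, Bavarian, Mehraban and Wright bounded the absolute bias of the second estimator by $3d^2/(2n)$; see \cite[Theorem~1.27]{OW}.
Acharya et al.~\cite{AISW} showed that this estimator does need of the order of $d^2$ copies, and the sample complexity over all estimators is now known~\cite{CGW}.
These results concern the worst case in finite dimension.

We determine the leading term of the bias, including its constant, for every regularly varying spectrum, and we find the limit law of the estimator.
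To our knowledge, neither was known for any such spectrum.
The bias comes from rows of the diagram whose index and length are of the same order.
These rows are not covered by limit theorems for a fixed number of rows~\cite{VK,Bufetov}, or by the estimates of Basdevant et al.~\cite{BGM} for longest strictly monotone subsequences.
The closest result is Biane's limit shape theorem \cite[Section~3.2]{Biane01}, in which all eigenvalues are $O(n^{-1/2})$.
We apply his method to the rare letters of the sample and then restore the frequent ones, which gives an unbounded limit shape.
Almost all boxes of the diagram lie in much longer rows, and a separate entropy inequality shows that those rows do not affect the leading term of the bias.

Section~\ref{sec:setting} defines the model and the two estimators.
Section~\ref{sec:diagram} gives the entropy inequality and the limit shape.
Section~\ref{sec:main} contains the bias formula, the central limit theorem and their consequences.
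All proofs are collected in Section~\ref{sec:proof}.

\section{Setting}\label{sec:setting}
Let $\bm p=(p_1,p_2,\ldots)$ be a probability vector with $p_1\ge p_2\ge\cdots$, and put
\[
H(\bm p)\coloneqq-\sum_{j\ge1}p_j\log p_j,\qquad \vec\nu(x)\coloneqq\#\{j:p_j\ge x\}.
\]
We work under the hypothesis of \cite{HT}.

\begin{ass}\label{ass:1}
For some $\alpha\in(0,1)$ and some slowly varying $L$, we have $\vec\nu(x)\sim x^{-\alpha}L(1/x)$ as $x\to0$.
\end{ass}

Equivalently, $(p_j)$ is regularly varying with index $-1/\alpha$ \cite[Proposition~23]{GHP}.
For $n\ge1/p_1$, define
\[
\mu_j\coloneqq np_j,\qquad m=m_n\coloneqq\max\{j:\mu_j\ge j\}.
\]
The sequence $m_n$ is an asymptotic inverse of $j/p_j$. Hence it is regularly varying with index $\alpha/(1+\alpha)$, and $\mu_m\sim m$.

Let $W=(W_1,\ldots,W_n)$ be a word whose letters are independent with law $\bm p$, and let $X_j$ count the letter $j$ in $W$.
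The classical plug-in estimator is $\hat H_n\coloneqq H(X/n)$.
By \cite[Corollary~4.2]{HT}, Assumption~\ref{ass:1} implies
\begin{equation}\label{eq:HT}
H(\bm p)-\E[\hat H_n]\sim C_\alpha n^{\alpha-1}L(n)
\end{equation}
for an explicit constant $C_\alpha$.

The RSK correspondence~\cite{Fulton} maps $W$ bijectively to a pair $(P,Q)$ of tableaux of a common shape $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$.
Here $P$ is semistandard and has the same letters as $W$, and $Q$ is standard.
A shape $\lambda$ has probability $\dim\lambda\cdot s_\lambda(\bm p)$, where $\dim\lambda$ counts standard tableaux and $s_\lambda$ is the Schur function.
We study
\[
\tilde H_n\coloneqq-\sum_{i\ge1}\frac{\lambda_i}{n}\log\frac{\lambda_i}{n},
\qquad
\biasY(n)\coloneqq\E[\tilde H_n]-H(\bm p).
\]

\begin{rem}
Let $\varrho$ be a density operator with spectrum $\bm p$ on a separable Hilbert space.
Let $\Pi_\lambda$ be the isotypic projections for the action of the symmetric group on the $n$th tensor power.
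The Frobenius character formula gives $\operatorname{tr}(\varrho^{\otimes n}\Pi_\lambda)=\dim\lambda\cdot s_\lambda(\bm p)$.
Thus $\tilde H_n$ has the law of the empirical Young diagram estimator of $-\operatorname{tr}(\varrho\log\varrho)$ based on $n$ copies of $\varrho$.
\end{rem}

\section{The empirical Young diagram}\label{sec:diagram}
Write $\lambda'_k$ for the column lengths of $\lambda$, and $\ell\coloneqq\lambda_1'$ for its number of rows.
Greene's theorem~\cite{Greene} states that $\lambda_1+\cdots+\lambda_k$ is the largest size of a union of $k$ weakly increasing subsequences of $W$.
It also states that $\lambda'_1+\cdots+\lambda'_k$ is the largest size of a union of $k$ strictly decreasing subsequences.
Constant subsequences are weakly increasing, so $\lambda$ majorizes $X$.

For a non-negative sequence $a$, let $M_a(u)\coloneqq\sum_i\min\{a_i,u\}$.
If $\sum_ia_i=n$, then $M_a(u)=n$ for $u\ge n$, and
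\begin{equation}\label{eq:rep}
\int_0^nM_a(u)\frac{\dd u}{u}=n+nH(a/n).
\end{equation}
Since $\min\{\cdot,u\}$ is concave,
\begin{equation}\label{eq:order}
M_\lambda(u)\le M_X(u),\qquad \E[M_X(u)]\le M_\mu(u).
\end{equation}
In particular, $\tilde H_n\le\hat H_n$ and $\E[\hat H_n]\le H(\bm p)$.
The next lemma bounds the bias from the other side and does not need Assumption~\ref{ass:1}.
Let $g(x)\coloneqq(1+x)\log(1+x)-x\log x$, an increasing concave function with $g(0)=0$.

\begin{lem}\label{lem:free}
Whenever $H(\bm p)$ is finite,
\[
0\le H(\bm p)-\E[\tilde H_n]\le\frac1n\sum_{j\ge1}j\,g\Bigl(\frac{np_j}{j}\Bigr).
\]
\end{lem}

To describe $\lambda$ on the scale $m$, put $\kappa\coloneqq\pi\alpha/\sin\pi\alpha$ and, for $0<\varphi<\pi$,
\begin{equation}\label{eq:curve}
\begin{aligned}
r(\varphi)&\coloneqq\Bigl(\frac{\kappa\sin\alpha\varphi}{\sin\varphi}\Bigr)^{1/(1+\alpha)},&
x(\varphi)&\coloneqq-r(\varphi)\frac{\sin((1+\alpha)\varphi)}{\sin\alpha\varphi},\\
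y(\varphi)&\coloneqq\frac{(1+\alpha^{-1})r(\varphi)\sin\varphi+\varphi\,x(\varphi)}{\pi},\qquad&
s(\varphi)&\coloneqq y(\varphi)-x(\varphi).
\end{aligned}
\end{equation}
Lemma~\ref{lem:curve} below shows that $y$ increases strictly from $0$ to $\infty$, while $s$ decreases strictly from $s_0\coloneqq(1+\alpha^{-1})(\alpha\kappa)^{1/(1+\alpha)}$ to $0$.
Hence
\[
N_\alpha(y(\varphi))\coloneqq s(\varphi)
\]
defines a bounded, continuous, decreasing function on $(0,\infty)$.

\begin{thm}\label{thm:shape}
Under Assumption~\ref{ass:1}, for every $y>0$,
\[
\frac1m\#\{i:\lambda_i\ge ym\}\to N_\alpha(y)\quad\text{in probability as }n\to\infty.
\]
\end{thm}

\begin{rem}
With $\mu$ in place of $\lambda$, the limit would be $y^{-\alpha}$.
If the curve \eqref{eq:curve} is divided by $\kappa^{1/(1+\alpha)}$, then as $\alpha\to1$ it tends to $x=-2\cos\varphi$, $y=\frac2\pi(\sin\varphi-\varphi\cos\varphi)$, which is the Logan--Shepp--Vershik--Kerov curve.
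\end{rem}

\section{Main results}\label{sec:main}
The constant in the bias compares the two profiles $N_\alpha(y)$ and $y^{-\alpha}$.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:1},
\[
|\biasY(n)|\sim D_\alpha\frac{m_n^2}{n}
\]
as $n\to\infty$, where
\[
D_\alpha\coloneqq\int_0^\infty\bigl(N_\alpha(y)-y^{-\alpha}\bigr)\log y\dd y\in(0,\infty).
\]
Moreover, $n(\hat H_n-\tilde H_n)/m_n^2\to D_\alpha$ in $L^1$.
\end{thm}

For example, if $L$ tends to $c\in(0,\infty)$, then $m_n\sim(cn^\alpha)^{1/(1+\alpha)}$, and
\[
H(\bm p)-\E[\hat H_n]\sim C_\alpha\,c\,n^{-(1-\alpha)},\qquad
H(\bm p)-\E[\tilde H_n]\sim D_\alpha\,c^{2/(1+\alpha)}\,n^{-(1-\alpha)/(1+\alpha)}.
\]
The Zeta distribution simulated in \cite{HT} has $c=\zeta(1/\alpha)^{-\alpha}$.
For $p_j\propto j^{-2}$, the two biases have orders $n^{-1/2}$ and $n^{-1/3}$.

The fluctuations keep the order $n^{-1/2}$ however large the bias is.
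Put $\sigma^2\coloneqq\Var[\log p_{W_1}]$, which is positive and finite under Assumption~\ref{ass:1}.

\begin{thm}\label{thm:clt}
Under Assumption~\ref{ass:1}, $\sqrt n(\tilde H_n-\E[\tilde H_n])\to\mathcal N(0,\sigma^2)$ in distribution.
\end{thm}

By \eqref{eq:HT}, the bias of $\hat H_n$ is $o(n^{-1/2})$ exactly when $j^2p_j\to0$.
For $\tilde H_n$, the critical tail index moves from $1/2$ to $1/3$.

\begin{cor}\label{cor:threshold}
Under Assumption~\ref{ass:1}, the following statements hold.
\begin{enumerate}
\item[(i)] $\sqrt n(\tilde H_n-H(\bm p))\to\mathcal N(0,\sigma^2)$ in distribution if and only if $j^3p_j\to0$.
\item[(ii)] If $j^3p_j\to a\in(0,\infty)$, then $\sqrt n(\tilde H_n-H(\bm p))\to\mathcal N(-\sqrt a\,D_{1/3},\sigma^2)$ in distribution.
\item[(iii)] If $j^3p_j\to\infty$, then $n(H(\bm p)-\tilde H_n)/m_n^2\to D_\alpha$ in probability.
\end{enumerate}
\end{cor}

Finally, Lemma~\ref{lem:free} and the finite-dimensional lower bound stated in \cite{CGW} show that no measurement achieves a better exponent uniformly over power-law tails.
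Let $\mathcal S_\alpha$ be the set of density operators on an infinite-dimensional separable Hilbert space whose spectra satisfy $p_j\le j^{-1/\alpha}$ for all $j$.

\begin{cor}\label{cor:minimax}
For $\alpha\in[1/3,1)$, there are $c,C>0$ such that, for all large $n$,
\[
c\,(n\log^4n)^{-\frac{1-\alpha}{1+\alpha}}
\le\inf_{T}\sup_{\varrho\in\mathcal S_\alpha}\E|T-H(\bm p)|
\le\sup_{\varrho\in\mathcal S_\alpha}\E|\tilde H_n-H(\bm p)|
\le Cn^{-\frac{1-\alpha}{1+\alpha}}.
\]
Here $T$ ranges over all real-valued measurements on $n$ copies of $\varrho$.
\end{cor}

\section{Proofs}\label{sec:proof}
We use two devices repeatedly.
The first is a Riemann sum approximation.
Under Assumption~\ref{ass:1}, $\mu_{\lceil tm\rceil}/m\to t^{-1/\alpha}$ for every $t>0$.
For each small $\delta>0$, the Potter bounds \cite[Theorem~1.5.6]{BGT} give
\begin{equation}\label{eq:potter}
\mu_{\lceil tm\rceil}/m\le C\max\{t^{-1/\alpha-\delta},t^{-1/\alpha+\delta}\}\qquad(t>0).
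\end{equation}
Let $0\le a<b\le\infty$, and let $h\ge0$ be continuous and non-decreasing.
If $a=0$, suppose that $h(v)=O(v^\gamma)$ at infinity for some $\gamma<\alpha$.
If $b=\infty$, suppose that $h(v)=O(v^{\gamma'})$ at zero for some $\gamma'>\alpha$.
Dominated convergence then yields
\begin{equation}\label{eq:riemann}
\frac1m\sum_{am<j\le bm}h(\mu_j/m)\to\int_a^bh(t^{-1/\alpha})\dd t.
\end{equation}

The second device is a splitting of the word.
Given $\epsilon\in(0,1]$, put $K\coloneqq\lfloor\epsilon m\rfloor$.
Let $\eta$ be the RSK shape of the subword of letters $\le K$, and let $\tau$ be that of the subword of letters $>K$.
Conditionally on its length, each subword has independent and identically distributed letters.
By Greene's theorem, $\eta+\tau$ majorizes $\lambda$. We also have
\begin{equation}\label{eq:interlace}
\lambda_{i+K}\le\tau_i\le\lambda_i\qquad(i\ge1).
\end{equation}
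Indeed, deleting all copies of the largest letter of a word deletes these entries from $P$, and so removes a horizontal strip from the shape.
The same holds for the smallest letter, because Greene's theorem shows that the shape is unchanged when both the word and the order of the alphabet are reversed.
Deleting the letters $1,\ldots,K$ in turn gives \eqref{eq:interlace}.

\subsection{Proof of Lemma~\ref{lem:free}}
The estimate of $\dim\lambda$ used here is standard in quantum source coding; see, for example, \cite{HM}.

\begin{proof}[Proof of Lemma~\ref{lem:free}]
The first inequality follows from \eqref{eq:rep} and \eqref{eq:order}.
Write $\mathcal H$ for the Shannon entropy of a random element.
A standard tableau is determined by the sets of entries in its rows, so
$\dim\lambda\le n!/\prod_i\lambda_i!\le e^{n\tilde H_n}$.
Since RSK is a bijection,
\[
nH(\bm p)=\mathcal H(P)+\mathcal H(Q\mid P)\le\mathcal H(P)+\E[\log\dim\lambda]\le\mathcal H(P)+n\E[\tilde H_n].
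\]
Let $Y_{ij}$ be the number of entries $j$ in row $i$ of $P$.
These numbers determine $P$, vanish for $i>j$, and satisfy $\sum_i\E[Y_{ij}]=np_j$.
Among laws on $\{0,1,\ldots\}$ with mean $x$, the geometric law has the largest entropy, namely $g(x)$.
Subadditivity of entropy and concavity of $g$ now give
\[
\mathcal H(P)\le\sum_{j\ge1}\sum_{i\le j}g(\E[Y_{ij}])\le\sum_{j\ge1}j\,g(np_j/j).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shape}}
Let $\Cp$ be the open upper half-plane, and put $\mathcal P_z(x)\coloneqq\im z/|z-x|^2$ for $z\in\Cp$.
For $\epsilon\ge0$, let $\Lambda_\epsilon$ be the measure $\alpha v^{-\alpha}\dd v$ on $(0,\epsilon^{-1/\alpha})$, with $0^{-1/\alpha}=\infty$, and set
\[
\Phi_\epsilon(\zeta)\coloneqq\zeta+\int\frac{\Lambda_\epsilon(\mathrm dv)}{\zeta-v}\qquad(\zeta\in\mathbb C\setminus[0,\infty)).
\]
Then $\Phi_0(\zeta)=\zeta-\kappa(-\zeta)^{-\alpha}$ with the principal branch, and $\Phi_\epsilon\to\Phi_0$ locally uniformly as $\epsilon\to0$.
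The inverse of $\Phi_0$ is the reciprocal Cauchy transform of a free stable law of index $1+\alpha$.
The inversion argument and the angular parametrization in the next lemma follow Biane; see \cite{Biane97} and the appendix to \cite{BP}.

\begin{lem}\label{lem:curve}
\begin{enumerate}
\item[(i)] For $\epsilon\ge0$ and $z\in\Cp$, the equation $\Phi_\epsilon(\zeta)=z$ has at most one solution in $\Cp$. For $\epsilon=0$ it has exactly one, denoted by $F(z)$.
\item[(ii)] The function $x(\varphi)$ increases strictly from $-s_0$ to $\infty$. Put $\omega=1$ on $(-\infty,-s_0]$ and $\omega(x(\varphi))=1-\varphi/\pi$. Then
\[
\arg F(z)=\int_{\mathbb R}\mathcal P_z(x)\omega(x)\dd x,\qquad s(\varphi)=s_0-\int_{-s_0}^{x(\varphi)}\omega(x)\dd x.
\]
\item[(iii)] The function $y(\varphi)$ increases strictly from $0$ to $\infty$, the function $s(\varphi)$ decreases strictly from $s_0$ to $0$, and $N_\alpha(y)=y^{-\alpha}+O(y^{-1-2\alpha})$ as $y\to\infty$.
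\end{enumerate}
\end{lem}

\begin{proof}
For $\zeta,\zeta'\in\Cp$,
\begin{align*}
\im\Phi_\epsilon(\zeta)&=\im\zeta\,\Bigl(1-\int\frac{\Lambda_\epsilon(\mathrm dv)}{|\zeta-v|^2}\Bigr),\\
\Phi_\epsilon(\zeta)-\Phi_\epsilon(\zeta')&=(\zeta-\zeta')\Bigl(1-\int\frac{\Lambda_\epsilon(\mathrm dv)}{(\zeta-v)(\zeta'-v)}\Bigr).
\end{align*}
Suppose that $\im\Phi_\epsilon\ge0$ at both points.
The last integral then has modulus less than $1$ by the Cauchy--Schwarz inequality, which is strict because $\zeta'\ne\bar\zeta$.
Thus $\Phi_\epsilon$ is injective on $\{\zeta\in\Cp:\im\Phi_\epsilon(\zeta)\ge0\}$.

As $\varphi\to0$, \eqref{eq:curve} gives $r\to r_0\coloneqq(\alpha\kappa)^{1/(1+\alpha)}$, $x\to-s_0$, $y\to0$ and $s\to s_0$.
As $\theta\coloneqq\pi-\varphi\to0$, it gives
\begin{equation}\label{eq:end}
r^{1+\alpha}=\frac{\pi\alpha}{\theta}(1+O(\theta)),\qquad
x=r(1+O(\theta)),\qquad
s=\frac{r\theta}{\pi\alpha}(1+O(\theta)).
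\end{equation}

For $\zeta=-re^{-\mathrm i\varphi}$ we have $\im\Phi_0(\zeta)=r\sin\varphi-\kappa r^{-\alpha}\sin\alpha\varphi$.
Hence $\Omega\coloneqq\{\zeta\in\Cp:\im\Phi_0(\zeta)>0\}$ is the region $r>r(\varphi)$.
Its boundary consists of the ray $(-\infty,-r_0]$ and the arc $\zeta(\varphi)\coloneqq-r(\varphi)e^{-\mathrm i\varphi}$.
The function $\Phi_0$ is continuous on $\overline\Omega$ and real on $\partial\Omega$, and $\Phi_0(\zeta)-\zeta$ is bounded on $\overline\Omega$.
So $\Phi_0:\Omega\to\Cp$ is proper and open, and therefore onto. This proves (i).

The ray is mapped bijectively onto $(-\infty,-s_0]$.
On the arc, $\Phi_0(\zeta(\varphi))=x(\varphi)$ is continuous and injective with limits $-s_0$ and $\infty$, so it increases strictly.
It follows that $\Phi_0$ is a homeomorphism from $\overline\Omega$ onto the closed half-plane.
The bounded harmonic function $\arg F$ therefore has continuous boundary values $\pi\omega$, and the Poisson formula gives the first identity in (ii).

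For the second, put $\Theta(\zeta,x)\coloneqq\zeta+\kappa\alpha^{-1}(-\zeta)^{-\alpha}-x\log\zeta$.
At the point $(\zeta(\varphi),x(\varphi))$ we have $\partial_\zeta\Theta=(\Phi_0(\zeta)-x)/\zeta=0$ and $\im\Theta=\pi s(\varphi)$.
Differentiating in $\varphi$ gives $\pi s'(\varphi)=-(\pi-\varphi)x'(\varphi)$, which proves (ii).

Since $0<\omega<1$ on $(-s_0,\infty)$, the function $s$ decreases strictly and $y=s+x$ increases strictly.
By \eqref{eq:end}, $y=r(1+O(\theta))$, $s=r^{-\alpha}(1+O(\theta))$ and $\theta=O(y^{-1-\alpha})$. This proves (iii).
\end{proof}

\begin{lem}\label{lem:rare}
Under Assumption~\ref{ass:1}, for fixed $\epsilon\in(0,1]$, we have $\E[\tau_1^2]=O(m^2)$ and $\E[\ell^2]=O(m^2)$.
\end{lem}

\begin{proof}
By \eqref{eq:potter} and \eqref{eq:riemann}, there is $b\ge1$ such that $\mu_{K+1}\le bm$ and $\sum_{j>K}\mu_j\le bm^2$ for large $n$.
Let $h_k$ be the complete homogeneous symmetric function.
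The expected number of weakly increasing subsequences of length $k$ with letters $>K$ is
\[
\binom nkh_k(p_{K+1},p_{K+2},\ldots)
\le\frac{(2bm)^k}{k!}\prod_{j>K}\Bigl(1-\frac{\mu_j}{2bm}\Bigr)^{-1}
\le\Bigl(\frac{2ebm}{k}\Bigr)^ke^{m}.
\]
The expected number of strictly decreasing ones is no larger.
Hence the events $\{\tau_1\ge k\}$ and $\{\tau_1'\ge k\}$ each have probability at most $e^{m-k}$ when $k\ge2e^2bm$.
Both claims follow, because $\ell\le K+\tau_1'$.
\end{proof}

For any partition $\lambda$ with $\ell$ rows, define
\[
E_\lambda\coloneqq\bigcup_{i\ge1}[\lambda_i-i,\lambda_i-i+1],\qquad
F_\lambda(z)\coloneqq(z+\ell)\prod_{i=1}^{\ell}\frac{z-\lambda_i+i-1}{z-\lambda_i+i}.
\]
Adding the arguments of the factors gives
\begin{equation}\label{eq:arg}
\arg F_\lambda(z)=\int_{E_\lambda}\mathcal P_z(x)\dd x\qquad(z\in\Cp).
\end{equation}
The function $1/F_\lambda$ is the Cauchy transform of a finitely supported probability measure, Kerov's transition measure of $\lambda$.
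Its free cumulants $R_k(\lambda)$ are defined by the expansion $F_\lambda^{-1}(\zeta)=\zeta+\sum_{k\ge1}R_{k+1}(\lambda)\zeta^{-k}$ of the inverse function at infinity.

Let $\chi^\lambda$ be the irreducible character of the symmetric group, and let $(n)_k$ be the falling factorial.
For a partition $\beta$, put
\[
\Ch_\beta(\lambda)\coloneqq(|\lambda|)_{|\beta|}\,\frac{\chi^\lambda(\beta\cup1^{|\lambda|-|\beta|})}{\dim\lambda}
\]
if $|\lambda|\ge|\beta|$, and $\Ch_\beta(\lambda)\coloneqq0$ otherwise.
The weight of $\Ch_\beta$ is $\sum_i(\beta_i+1)$, the sum running over the non-zero parts.
We quote the following facts.

\begin{lem}[Biane~\cite{Biane98}; Ivanov and Olshanski~\cite{IO}, Sections~4 and~10]\label{lem:char}
As functions on the set of all partitions:
\begin{enumerate}
\item[(i)] $\Ch_\beta\Ch_\gamma-\Ch_{\beta\cup\gamma}$ is a linear combination of functions $\Ch$ of smaller weight than $\Ch_{\beta\cup\gamma}$;
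\item[(ii)] $R_{k+1}-\Ch_{(k)}$ is a linear combination of functions $\Ch$ of weight less than $k+1$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
We begin with the rare letters, arguing as in \cite[Section~3.2]{Biane01}. Fix $\epsilon\in(0,1]$.
Condition on $|\tau|$, apply the Frobenius formula, and then use the factorial moments of the binomial variable $|\tau|$. This gives
\begin{equation}\label{eq:frob}
\E[\Ch_\beta(\tau)]=(n)_{|\beta|}\prod_i\sum_{j>K}p_j^{\beta_i},
\end{equation}
an identity that holds for every integer $K\ge0$.
By \eqref{eq:riemann}, the right-hand side is asymptotic to $\prod_im^{\beta_i+1}a_{\beta_i}$, where
\[
a_k\coloneqq\int_\epsilon^\infty t^{-k/\alpha}\dd t=\int v^{k-1}\Lambda_\epsilon(\mathrm dv).
\]
By Lemma~\ref{lem:char}, the first two moments of $m^{-k-1}R_{k+1}(\tau)$ tend to $a_k$ and $a_k^2$.
So this variable tends to $a_k$ in probability.

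The moments of the transition measure of $\tau$, rescaled by $1/m$, are polynomials in these variables, and they also converge in probability.
Their limits grow at most exponentially, because $\zeta+\sum_ka_k\zeta^{-k}=\Phi_\epsilon(\zeta)$ converges near infinity.
By the method of moments, the rescaled measure converges weakly, in probability, to a compactly supported probability measure.
Let $F_\epsilon:\Cp\to\Cp$ be the reciprocal Cauchy transform of the limit. Then
\begin{equation}\label{eq:Feps}
F_\tau(mz)/m\to F_\epsilon(z)\quad\text{in probability}\qquad(z\in\Cp).
\end{equation}
The identity $\Phi_\epsilon(F_\epsilon(z))=z$ holds near infinity, and hence on $\Cp$.
Hurwitz's theorem and Lemma~\ref{lem:curve}(i) show that $F_\epsilon(z)\to F(z)$ as $\epsilon\to0$.

Next we restore the frequent letters.
Let $c_\lambda(x)$ be the Lebesgue measure of $E_\lambda\cap[x,\infty)$.
It equals $\#\{i:\lambda_i-i\ge x\}$ at integers and is linear between them.
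By \eqref{eq:interlace}, $0\le c_\lambda-c_\tau\le K$.
Integrating by parts in \eqref{eq:arg}, we obtain
\[
|\arg F_\lambda(mz)-\arg F_\tau(mz)|\le K\int_{\mathbb R}|\mathcal P_{mz}'(x)|\dd x\le\frac{2\epsilon}{\im z}.
\]
Since $\epsilon$ is arbitrary, \eqref{eq:Feps} gives $\arg F_\lambda(mz)\to\arg F(z)$ in probability.
By \eqref{eq:arg} and Lemma~\ref{lem:curve}(ii), this says that
\begin{equation}\label{eq:weak}
\int I\{mx\in E_\lambda\}h(x)\dd x\to\int\omega(x)h(x)\dd x\quad\text{in probability}
\end{equation}
for $h=\mathcal P_z$.
A bounded function with zero Poisson integral vanishes almost everywhere, so the functions $\mathcal P_z$ span a dense subspace of $L^1(\mathbb R)$.
Hence \eqref{eq:weak} holds for every $h\in L^1(\mathbb R)$.

Fix $\varphi$, and take $h$ to be the indicator of $[-b,x(\varphi)]$ with $b>s_0$.
On the event $\{\ell\le bm\}$ we have $c_\lambda(-bm)=bm$.
By Lemma~\ref{lem:rare}, this event has probability $1-O(b^{-2})$, uniformly in large $n$.
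Letting $n\to\infty$ and then $b\to\infty$, we get
\[
\frac{c_\lambda(mx(\varphi))}{m}\to s_0-\int_{-s_0}^{x(\varphi)}\omega(x)\dd x=s(\varphi)\quad\text{in probability}.
\]
Put $x_n\coloneqq\lfloor mx(\varphi)\rfloor$ and $k\coloneqq c_\lambda(x_n)$.
Then $k/m\to s(\varphi)$ and $(x_n+k)/m\to y(\varphi)$ in probability, and $\lambda_k\ge x_n+k\ge\lambda_{k+1}$ whenever $k\ge1$.
So, with probability tending to one, $\#\{i:\lambda_i\ge ym\}$ is at least $k$ if $y<y(\varphi)$, and at most $k$ if $y>y(\varphi)$.
The theorem follows from the continuity of $N_\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Put $\Delta_n(u)\coloneqq m^{-2}\{M_X(um)-M_\lambda(um)\}$.
By \eqref{eq:rep} and \eqref{eq:order}, $\Delta_n\ge0$ and
\begin{equation}\label{eq:gap}
\frac{n(\hat H_n-\tilde H_n)}{m^2}=\int_0^\infty\Delta_n(u)\frac{\dd u}{u}.
\end{equation}
Theorem~\ref{thm:shape} controls bounded values of $u$. The following lemma handles the long rows.

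\begin{lem}\label{lem:tail}
Under Assumption~\ref{ass:1},
\[
\lim_{U\to\infty}\limsup_{n\to\infty}\int_U^\infty\E[\Delta_n(u)]\frac{\dd u}{u}=0.
\]
\end{lem}

\begin{proof}
Fix $\epsilon\in(0,1]$ and $U\ge1$. Put $A\coloneqq Um$ and $f(x)\coloneqq\int_A^\infty(x-u)_+u^{-1}\dd u$.
Then $f\ge0$ and $f'(x)=\max\{\log(x/A),0\}$, so both $f(x)$ and $x\log x-f(x)$ are convex.
Since $\eta+\tau$ majorizes $\lambda$,
\[
m^2\int_U^\infty\Delta_n(u)\frac{\dd u}{u}=\sum_if(\lambda_i)-\sum_jf(X_j)\le T_1+T_2,
\]
where
\[
T_1\coloneqq\sum_if(\eta_i)-\sum_{j\le K}f(X_j),\qquad
T_2\coloneqq\sum_i\{f(\eta_i+\tau_i)-f(\eta_i)\}.
\]

Because $\eta$ majorizes $(X_j)_{j\le K}$ and $x\log x-f(x)$ is convex,
\[
T_1\le\sum_i\eta_i\log\eta_i-\sum_{j\le K}X_j\log X_j.
\]
The right-hand side is $|\eta|$ times the difference between the two plug-in estimators for the subword of letters $\le K$.
The letters of this subword have law $q_j=p_j/(p_1+\cdots+p_K)$.
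Given $|\eta|$, its classical estimator has mean at most $H(\bm q)$.
Lemma~\ref{lem:free} therefore bounds the conditional mean of $T_1$ by $\sum_{j\le K}j\,g(|\eta|q_j/j)$.
Since $g$ is concave and $g(x)/x$ decreases, \eqref{eq:riemann} gives
\begin{equation}\label{eq:T1}
\E[T_1]\le\sum_{j\le K}j\,g(\mu_j/j)\le m\sum_{j\le K}g(\mu_j/m)\sim m^2\int_0^\epsilon g(t^{-1/\alpha})\dd t.
\end{equation}

For $T_2$, we use $f(x+t)-f(x)\le t\{\log(1+x/A)+t/A\}$ for $x,t\ge0$.
Majorization and the concavity of the logarithm give
\[
T_2\le\tau_1\Bigl(\sum_i\log(1+\eta_i/A)+\frac{|\tau|}{A}\Bigr)
\le\tau_1\Bigl(\sum_{j\le K}\log(1+X_j/A)+\frac{|\tau|}{A}\Bigr).
\]
We have $\log(1+x)\le(2/\alpha)x^{\alpha/2}$ and $\E[X_j^\alpha]\le\mu_j^\alpha$.
Also, $|\tau|$ is binomial with mean $O(m^2)$.
By \eqref{eq:riemann}, the last bracket thus has $L^2$ norm at most
\[
\frac2\alpha U^{-\alpha/2}\sum_{j\le K}(\mu_j/m)^{\alpha/2}+O(m/U)=O(mU^{-\alpha/2}),
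\]
with constants that do not depend on $U$.
Lemma~\ref{lem:rare} and the Cauchy--Schwarz inequality yield $\E[T_2]=O(m^2U^{-\alpha/2})$.

The double limit in the lemma is therefore at most the integral in \eqref{eq:T1}, which tends to zero with $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $u>0$. Since $\E|X_j-\mu_j|\le\min\{\sqrt{\mu_j},2\mu_j\}$,
\[
\frac{\E|M_X(um)-M_\mu(um)|}{m^2}\le\frac1m\sum_j\min\Bigl\{u,\frac{\sqrt{\mu_j}}{m},\frac{2\mu_j}{m}\Bigr\}\to0
\]
by \eqref{eq:potter} and dominated convergence.
By \eqref{eq:riemann},
\[
\frac{M_\mu(um)}{m^2}\to\int_0^\infty\min\{t^{-1/\alpha},u\}\dd t=\int_0^uy^{-\alpha}\dd y.
\]
Furthermore, $m^{-2}M_\lambda(um)=\int_0^um^{-1}\#\{i:\lambda_i\ge ym\}\dd y$.
The integrand is at most $\ell/m$, which is bounded in $L^2$.
Theorem~\ref{thm:shape} now shows that
\[
\Delta_n(u)\to\Delta(u)\coloneqq\int_0^u\bigl(y^{-\alpha}-N_\alpha(y)\bigr)\dd y\quad\text{in }L^1.
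\]
In particular, $\Delta\ge0$.

Choose $\gamma\in(\alpha,1)$. By \eqref{eq:order} and \eqref{eq:riemann},
\[
\E[\Delta_n(u)]\le\frac{M_\mu(um)}{m^2}\le u+\frac{u^{1-\gamma}}{m}\sum_{j>m}(\mu_j/m)^\gamma\le u+Cu^{1-\gamma}.
\]
Hence $\int_0^U\E|\Delta_n(u)-\Delta(u)|u^{-1}\dd u\to0$ for every $U$.
By Lemma~\ref{lem:tail} and Fatou's lemma, $\int_U^\infty\Delta(u)u^{-1}\dd u\to0$ as $U\to\infty$.
Applying Lemma~\ref{lem:tail} once more, we see that \eqref{eq:gap} converges in $L^1$ to the finite number $\int_0^\infty\Delta(u)u^{-1}\dd u$.
This number is positive, because $N_\alpha$ is bounded and so $\Delta>0$ near zero.

By Lemma~\ref{lem:curve}(iii), $\Delta'(u)=O(u^{-1-2\alpha})$ as $u\to\infty$.
Thus $\Delta$ has a limit at infinity, and this limit is zero because $\Delta(u)/u$ is integrable.
It follows that $\Delta(u)=O(u^{-2\alpha})$ at infinity, while $\Delta(u)=O(u^{1-\alpha})$ at zero.
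Integration by parts gives
\[
\int_0^\infty\Delta(u)\frac{\dd u}{u}=-\int_0^\infty\Delta'(u)\log u\dd u=D_\alpha,
\]
which proves the $L^1$ statement.
Finally, $\alpha<2\alpha/(1+\alpha)$, so \eqref{eq:HT} gives $H(\bm p)-\E[\hat H_n]=o(m^2/n)$. The formula for the bias follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}
\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Let $Z_n\coloneqq-n^{-1}\sum_{i=1}^n\log p_{W_i}$, so that $\sqrt n(Z_n-H(\bm p))\to\mathcal N(0,\sigma^2)$ in distribution.
It suffices to show that $G_n\coloneqq n(Z_n-\tilde H_n)$ satisfies $\E|G_n-\E[G_n]|=o(\sqrt n)$.
Define
\[
V(u)\coloneqq\sum_j\bigl(uI\{\mu_j\ge u\}+X_jI\{\mu_j<u\}\bigr).
\]
Then $V\ge M_X\ge M_\lambda$ and $\E[V(u)]=M_\mu(u)$.
As $V(u)$ is a binomial variable plus a non-negative constant, $\Var[V(u)]\le M_\mu(u)$.
Also $\int_0^nV(u)u^{-1}\dd u=n+nZ_n$, so \eqref{eq:rep} gives
\begin{equation}\label{eq:G}
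G_n=\int_0^n\{V(u)-M_\lambda(u)\}\frac{\dd u}{u}\ge0.
\end{equation}
Fix $\delta\in(0,1)$. Let $G_n'$ and $G_n''$ be the parts of this integral over $(0,\delta n)$ and $(\delta n,n)$.

For an integer $k$, Greene's theorem identifies $M_\lambda(k)=\lambda_1'+\cdots+\lambda_k'$ with the largest size of a union of $k$ strictly decreasing subsequences.
Deleting one position of $W$ lowers this size by $0$ or $1$, and by $0$ if the position lies outside a fixed optimal union.
The Efron--Stein inequality therefore gives $\Var[M_\lambda(k)]\le\E[M_\lambda(k)]$; this is the usual bound for configuration functions \cite[Section~3.3]{BLM}.
Since $M_\lambda$ is linear between integers and the variance is convex, $\Var[M_\lambda(u)]\le\E[M_\lambda(u)]\le M_\mu(u)$ for all $u\ge0$.
For $\gamma\in(\alpha,1)$ we have $M_\mu(u)\le u^{1-\gamma}n^\gamma\sum_jp_j^\gamma$, and the series converges. Hence
\begin{equation}\label{eq:G1}
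\E|G_n'-\E[G_n']|\le2\int_0^{\delta n}\sqrt{M_\mu(u)}\,\frac{\dd u}{u}\le C\delta^{(1-\gamma)/2}\sqrt n.
\end{equation}

For $G_n''$, we use the classical formula $\Ch_{(2)}(\lambda)=\sum_i\lambda_i(\lambda_i-2i+1)$.
By \eqref{eq:frob} with $K=0$, its mean is $n(n-1)\sum_jp_j^2\le\sum_j\mu_j^2$.
If $a$ is a non-negative sequence with sum $n$, then $\int_0^nM_a(u)\dd u=n^2-\frac12\sum_ia_i^2$. Consequently,
\[
\int_0^n\E[V(u)-M_\lambda(u)]\dd u=\frac12\Bigl(\E\Bigl[\sum_i\lambda_i^2\Bigr]-\sum_j\mu_j^2\Bigr)
\le\frac12\E\Bigl[\sum_i(2i-1)\lambda_i\Bigr]\le n\E[\ell].
\]
The integrand in \eqref{eq:G} is non-negative, so Lemma~\ref{lem:rare} gives $\E|G_n''|\le\E[\ell]/\delta=O(m)=o(\sqrt n)$.
Combine this with \eqref{eq:G1}, and let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{Proofs of the corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Since $np_m\sim m$, Theorem~\ref{thm:main} gives $\sqrt n\,\biasY(n)\sim-D_\alpha(m^3p_m)^{1/2}$.
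Because $m_{n+1}/m_n\to1$ and $(p_j)$ is monotone, $m^3p_m\to0$ holds if and only if $j^3p_j\to0$.
The hypothesis of (ii) forces $\alpha=1/3$.
All three statements now follow from Theorem~\ref{thm:clt}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The inequality $G_n\ge0$ in \eqref{eq:G} does not use Assumption~\ref{ass:1}, and $\E[G_n]=n|\biasY(n)|$. Therefore
\[
\E|\tilde H_n-H(\bm p)|\le\sigma n^{-1/2}+|\biasY(n)|.
\]
The quantity $\sigma$ is bounded on $\mathcal S_\alpha$.
Put $b\coloneqq n^{\alpha/(1+\alpha)}$. Lemma~\ref{lem:free} gives $n|\biasY(n)|\le\sum_jj\,g((b/j)^{1+1/\alpha})$ on $\mathcal S_\alpha$.
For every $\gamma\in(0,1)$, the ratio $g(x)/x^\gamma$ is bounded.
Taking $\gamma(1+1/\alpha)=1$ for $j\le b$ and $\gamma(1+1/\alpha)>2$ for $j>b$ shows that the sum is $O(b^2)$.
Since $\alpha\ge1/3$, the upper bound follows.

For the lower bound we use the following result of Wang, as stated in \cite[Theorem~1.1 and Table~1]{CGW}.
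There are $\epsilon_0,c_0>0$ such that, for large $d$, any procedure that estimates the entropy of every $d$-dimensional state within $\epsilon_0$ with probability at least $2/3$ needs at least $c_0d^2/\log^4d$ copies.

Let $\varrho'$ be a $d$-dimensional state. Put $w\coloneqq\frac12(d+1)^{1-1/\alpha}$ and $\varrho\coloneqq(1-w)\oplus w\varrho'\oplus0$.
The eigenvalues of $\varrho$ satisfy $p_{j+1}\le w/j\le(j+1)^{-1/\alpha}$ for $1\le j\le d$, so $\varrho\in\mathcal S_\alpha$.
The entropy of $\varrho$ is a known constant plus $w$ times the entropy of $\varrho'$.
We can prepare $n$ copies of $\varrho$ from a binomial number of copies of $\varrho'$ with mean $nw$, and this number exceeds $6nw$ with probability at most $1/6$.
By Markov's inequality, a measurement with mean absolute error at most $\epsilon_0w/6$ on $\mathcal S_\alpha$ would thus estimate the entropy of $\varrho'$ within $\epsilon_0$, with probability at least $2/3$, from at most $6nw$ copies.

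Take $d=\lceil B(n\log^4n)^{\alpha/(1+\alpha)}\rceil$ with $B$ a large constant.
Then $6nw<c_0d^2/\log^4d$ for large $n$, so no such measurement exists.
The claim follows, since $w$ is of order $(n\log^4n)^{-(1-\alpha)/(1+\alpha)}$.
\end{proof}

\end{document}
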